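# A short proof of the mean consistency of wavelet density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geng and Wang proved that the linear wavelet estimator with a bounded, compactly supported scaling function and resolution $2^j\sim n^{1/2}$ is mean $L_p$-consistent for every density in $L_p(\mathbb R)$, $1\le p<\infty$. We derive this theorem from one variance computation and Hölder's inequality, with no higher moments and no case distinction on $p$. The proof needs only pairwise independent samples and a scaling function with a bounded, integrable, radially nonincreasing majorant. For $2^j\to\infty$ and $2^j=o(n^{1/2})$, it also gives mean $L_\infty$-consistency for bounded, uniformly continuous densities without a tail condition. Short proofs of their two theorems for ordinary smooth additive noise are included.

**Keywords:** wavelet estimator; density estimation; mean consistency; interpolation; additive noise

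## 1 Introduction

Wavelet methods are a standard tool for estimating a density from a random sample, and their convergence rates over Besov spaces are well understood [1, 2]. When nothing is known about the smoothness of the density $f$, the basic question is whether the estimator $\hat f_n$ is mean $L_p$-consistent, that is, whether $E\|f-\hat f_n\|_p\to0$.

Chacón and Rodríguez-Casal [3] answered this question for $p=1$. In 2015, Geng and Wang [4, Theorem 3.1] proved consistency for every density $f\in L_p(\mathbb R)$, $1\le p<\infty$, when the scaling function is bounded and compactly supported and $2^j\sim n^{1/2}$. Their proof uses Rosenthal's inequality for $p\ge2$, and a separate argument for $p<2$ based on almost everywhere convergence of approximate identities. Liu and Xu [5] treated size-biased samples, and Prakasa Rao [6] treated derivatives of a density under additive noise. Rosenthal-type inequalities are the usual tool for the $L_p$ risk when $p>2$; see [2, 7].

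This paper shows that the variance alone suffices for the theorem of Geng and Wang. When $2^j\sim n^{1/2}$, the variance bound makes the stochastic error *bounded* in mean $L_\infty$ norm and *small* in mean $L_1$ norm. Hölder's inequality then makes it small for every finite $p$.

The ingredients are classical. The variance computation is the standard one for orthogonal series estimators, as in Schwartz [8]. The passage from $L_2$ to $L_\infty$ is a Nikolskii-type inequality, used for series regression by Newey [9]. Cutting off the tails is routine in the $L_1$ theory of Devroye and Györfi [10]. Our contribution is to combine these steps so that higher moments are not needed, and we know of no earlier proof of the theorem along these lines.

Section 2 proves what is needed about projection kernels. Section 3 contains the proof of the main theorem and its $L_\infty$ counterpart. Section 4 treats additive noise. There a higher moment is still used when $p>2$, and the required inequality is proved in a few lines. No lemma of [4] is assumed.

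## 2 Scaling functions and projection kernels

In this section, we fix notation and deal with the approximation error. Throughout, $j\ge0$ is an integer and $u_{jk}(x)=2^{j/2}u(2^jx-k)$ for $k\in\mathbb Z$.

**Definition 2.1** (see [11]) A real function $\varphi\in L_2(\mathbb R)$ is a *scaling function* if its integer translates are orthonormal and the spaces $V_j=\overline{\operatorname{span}}\{\varphi_{jk}:k\in\mathbb Z\}$ increase to a dense subspace of $L_2(\mathbb R)$.

**Condition S** One has $|\varphi(x)|\le\Phi(|x|)$ for some bounded, nonincreasing, integrable function $\Phi$ on $[0,\infty)$.

Bounded, compactly supported scaling functions satisfy this condition, and so does the Meyer scaling function. We take the inequality to hold for every $x$. This costs nothing, since altering $\varphi$ on a null set almost surely alters the estimator of Section 3 only on a null set.

Under Condition S, $\Theta:=\sup_x\sum_k|\varphi(x-k)|\le2\sum_{l\ge0}\Phi(l)<\infty$. Hence
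$$\sum_k\varphi_{jk}(x)^2\le\Theta^22^j. \tag{1}$$
Define the kernel $K_j(x,y)=\sum_k\varphi_{jk}(x)\varphi_{jk}(y)$, and put $F(t)=2\Theta\,\Phi(|t|/2)$, so that $F\in L_1(\mathbb R)\cap L_\infty(\mathbb R)$. For each $k$, at least one of $|2^jx-k|$ and $|2^jy-k|$ is at least $2^j|x-y|/2$. Therefore
$$|K_j(x,y)|\le\sum_k|\varphi_{jk}(x)\varphi_{jk}(y)|\le2^jF\bigl(2^j(x-y)\bigr). \tag{2}$$
By (2) and Fubini's theorem, for $u\in L_p(\mathbb R)$, $1\le p\le\infty$,
$$K_ju(x):=\int K_j(x,y)u(y)\,dy=\sum_k\Bigl(\int u\varphi_{jk}\Bigr)\varphi_{jk}(x).$$
On $L_2(\mathbb R)$ this is the orthogonal projection onto $V_j$. Thus $\|K_ju-u\|_2\to0$ for $u\in L_2(\mathbb R)$, by Definition 2.1.

The following lemma is known (see [2, Chapter 8] and [12, Section 2.2]). We prove it to keep the paper self-contained.

**Lemma 2.2** *Let the scaling function $\varphi$ satisfy Condition S, and let $f\in L_p(\mathbb R)$, $1\le p\le\infty$. If $p=\infty$, assume that $f$ is uniformly continuous. Then $\|K_jf-f\|_p\to0$ as $j\to\infty$.*

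*Proof* The function $r=K_01$ has period $1$, and $K_j1(x)=r(2^jx)$. Let $\chi$ be the indicator of $[-1,2]$. By periodicity and (2),
$$\|r-1\|_{L_2[0,1]}=\|K_j1-1\|_{L_2[0,1]}\le\|K_j\chi-\chi\|_2+\int_{|t|\ge2^j}F(t)\,dt\longrightarrow0.$$
So $K_j1=1$ a.e. Now (2) and Minkowski's integral inequality give
$$\|K_jf-f\|_p\le\int F(t)\,\|f(\cdot-2^{-j}t)-f\|_p\,dt.$$
The right side tends to $0$ by continuity of translation and dominated convergence. □

## 3 Mean $L_p$-consistency without noise

In this section, $X_1,\dots,X_n$ are pairwise independent with common density $f$, which includes the i.i.d. case. For a level $j=j(n)$, the wavelet estimator is
$$\hat f_n(x)=\sum_k\hat\alpha_{jk}\varphi_{jk}(x)=\frac1n\sum_{i=1}^nK_j(x,X_i),\qquad\hat\alpha_{jk}=\frac1n\sum_{i=1}^n\varphi_{jk}(X_i). \tag{3}$$
One has $E\hat\alpha_{jk}=\alpha_{jk}:=\int f\varphi_{jk}$ and $E\hat f_n=K_jf$.

**Theorem 3.1** *Let the scaling function $\varphi$ satisfy Condition S, and let $f\in L_p(\mathbb R)$, $1\le p<\infty$. If $j\to\infty$ and $2^j\lesssim n^{1/2}$, then*
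$$\lim_{n\to\infty}E\|f-\hat f_n\|_p=0.$$
*In particular, this holds when $\varphi$ is bounded and compactly supported and $2^j\sim n^{1/2}$.*

**Note** We write $A\lesssim B$ when $A\le cB$ for a constant $c$ that does not depend on $n$, $j$ or $x$. The symbol $A\sim B$ stands for $A\lesssim B\lesssim A$.

*Proof* The bias $\|f-K_jf\|_p$ tends to $0$ by Lemma 2.2. It remains to bound the stochastic term
$$Z_n=\hat f_n-K_jf=\sum_k(\hat\alpha_{jk}-\alpha_{jk})\varphi_{jk}.$$
By orthonormality, pairwise independence and (1),
$$E\|Z_n\|_2^2=\sum_k\operatorname{Var}\hat\alpha_{jk}\le\frac1nE\sum_k\varphi_{jk}(X_1)^2\le\Theta^2\frac{2^j}n. \tag{4}$$

(i) *The $L_\infty$ norm stays bounded.* The Cauchy–Schwarz inequality and (1) give $|Z_n(x)|\le\Theta2^{j/2}\|Z_n\|_2$ for every $x$. Hence, by (4),
$$E\|Z_n\|_\infty\le\Theta^2\frac{2^j}{\sqrt n}\lesssim1. \tag{5}$$

(ii) *The $L_1$ norm tends to zero.* Fix $T>0$. On $[-T,T]$, use the Cauchy–Schwarz inequality and (4). Outside this interval, use $E|Z_n(x)|\le2E|K_j(x,X_1)|$ and (2), and substitute $x=X_1+2^{-j}t$. Since $2^{-j}\le1$, this gives
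$$E\|Z_n\|_1\le\Theta\Bigl(2T\,\frac{2^j}n\Bigr)^{1/2}+2\int F(t)\,P\bigl(|X_1|+|t|>T\bigr)\,dt. \tag{6}$$
The first term tends to $0$ as $n\to\infty$. The second does not depend on $n$, and tends to $0$ as $T\to\infty$ by dominated convergence. Thus $E\|Z_n\|_1\to0$.

Finally, $\|Z_n\|_p^p\le\|Z_n\|_1\|Z_n\|_\infty^{p-1}$, so Hölder's inequality gives
$$E\|Z_n\|_p\le\bigl(E\|Z_n\|_1\bigr)^{1/p}\bigl(E\|Z_n\|_\infty\bigr)^{1-1/p}\longrightarrow0.\qquad\square$$

**Remark** The last assertion of Theorem 3.1 is Theorem 3.1 of [4]. The proof also shows that $E\|Z_n\|_p\to0$ for every density $f$, so the assumption $f\in L_p(\mathbb R)$ is needed only for the bias.

The case $p=\infty$ requires no further estimate.

**Theorem 3.2** *Let the scaling function $\varphi$ satisfy Condition S, and let $f$ be bounded and uniformly continuous. If $j\to\infty$ and $2^j=o(n^{1/2})$, then*
$$\lim_{n\to\infty}E\|f-\hat f_n\|_\infty=0.$$

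*Proof* By the first inequality in (5),
$$E\|f-\hat f_n\|_\infty\le\|f-K_jf\|_\infty+\Theta^22^jn^{-1/2}.$$
The first term tends to $0$ by Lemma 2.2, and the second by assumption. □

**Remark** This contains Theorem 3.2 of [4], which takes $2^j\sim n^{1/4}$ and also assumes compact support of $\varphi$ and the decay $f(x)\lesssim(1+|x|)^{-2-\delta}$. For i.i.d. samples, bounded $f$, and compactly supported $\varphi$ of bounded $q$-variation, Giné and Nickl [12, Proposition 1] obtain a sharper bound than (5) by empirical process methods.

## 4 The model with additive noise

Suppose now that one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n.$$
Here the $X_i$ have density $f_X$, the $\epsilon_i$ have a known density $g$, and all $2n$ variables are independent. The observations then have density $f_Y=f_X*g$. Fan and Koo [13] studied wavelet estimators for this model over Besov balls, and Geng and Wang [4] proved their mean consistency.

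Write $\tilde u(t)=\int u(x)e^{-itx}\,dx$. Throughout this section we assume that the noise is ordinary smooth, in the sense that for some $\beta\ge0$,
$$|\tilde g(t)|\gtrsim(1+t^2)^{-\beta/2}\qquad(t\in\mathbb R). \tag{7}$$
We take $\varphi$ to be the Meyer scaling function [11]. It is continuous, it satisfies Condition S, and $\tilde\varphi$ is bounded and supported in $[-4\pi/3,4\pi/3]$. Define the real function
$$\psi(y)=(H_j\varphi)(y)=\frac1{2\pi}\int e^{ity}m(t)\,dt,\qquad m(t)=\frac{\tilde\varphi(t)}{\tilde g(-2^jt)},$$
which depends on $j$. The estimator of [4] is
$$\hat f_{X,n}(x)=\frac1n\sum_{i=1}^nD_j(x,Y_i),\qquad D_j(x,y)=\sum_k\varphi_{jk}(x)\psi_{jk}(y). \tag{8}$$

**Lemma 4.1** *There is a number $M=M_j$ with $1\le M\lesssim2^{j\beta}$ such that $\sum_k\psi(y-k)^2\le M^2$ for all $y$. Moreover, $E\hat f_{X,n}=K_jf_X$.*

*Proof* The functions $(4\pi)^{-1/2}e^{ikt}$ are orthonormal on $[-2\pi,2\pi]$, which contains the support of $m$. Bessel's inequality for $e^{ity}m(t)$, together with (7), gives
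$$\sum_k\psi(y-k)^2\le\pi^{-1}\|m\|_2^2\lesssim2^{2j\beta}.$$
Next, $Ee^{it2^j\epsilon_1}=\tilde g(-2^jt)$, so Fourier inversion gives $E\psi(u+2^j\epsilon_1)=\varphi(u)$ for every $u$. Taking $u=2^jX_1-k$ yields $E\psi_{jk}(Y_1)=\int f_X\varphi_{jk}$. Multiply by $\varphi_{jk}(x)$ and sum over $k$. The sum commutes with the expectation because $|\psi|\le M$ and $\Theta<\infty$. □

The next lemma is a special case of Rosenthal's inequality [14]. Its proof uses the familiar device of removing one summand, and we claim no novelty for it.

**Lemma 4.2** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with $E\xi_1=0$ and $|\xi_1|\le b$. Put $S=\sum_i\xi_i$ and $\sigma^2=nE\xi_1^2$. For $2\le p<\infty$,*
$$E|S|^p\le C_p\bigl(\sigma^p+b^{p-2}\sigma^2\bigr),$$
*where $C_p$ depends only on $p$.*

*Proof* Put $s=(E|S|^p)^{1/p}$, $S'=S-\xi_1$ and $h(t)=|t|^{p-2}t$. Since $\xi_1$ is centered and independent of $S'$, one has $E\xi_1h(S')=0$ and, by Jensen's inequality, $E|S'|^p\le s^p$. By symmetry and the mean value theorem,
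$$s^p=nE\,\xi_1\bigl(h(S)-h(S')\bigr)\le(p-1)\sigma^2E(|S'|+b)^{p-2}\le(p-1)\sigma^2(s+b)^{p-2}.$$
If $s\le b$, then $s^p\le(p-1)\sigma^2(2b)^{p-2}$. If $s>b$, then $s^2\le(p-1)2^{p-2}\sigma^2$. □

We first treat $p\ge2$, by a shortened form of the moment argument in [4], and then deduce the result for $p<2$.

**Theorem 4.1** *Let $\varphi$ be the Meyer scaling function, assume (7), and let $f_X\in L_p(\mathbb R)$, $2\le p<\infty$. If $j\to\infty$ and $2^{j(1+2\beta)}=o(n)$, then $E\|f_X-\hat f_{X,n}\|_p^p\to0$. In particular,*
$$\lim_{n\to\infty}E\|f_X-\hat f_{X,n}\|_p=0.$$

*Proof* By Lemmas 2.2 and 4.1, only $Z_n=\hat f_{X,n}-E\hat f_{X,n}$ has to be estimated. Lemma 4.1 gives $|\psi|\le M$ and $\|\psi\|_2^2=\int_0^1\sum_k\psi(y-k)^2\,dy\le M^2$. Hence
$$|D_j(x,y)|\le\Theta M2^j,\qquad\int D_j(x,y)^2\,dx\le M^22^j,\qquad\int D_j(x,y)^2\,dy\le\Theta^2M^22^j.$$
The second bound uses orthonormality of the $\varphi_{jk}$, and the third uses the triangle inequality in $L_2$.

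Let $v(x)=\int D_j(x,y)^2f_Y(y)\,dy$ and $1\le r\le p$. Since $f_Y=f_X*g$ lies in $L_1(\mathbb R)\cap L_p(\mathbb R)$, it lies in $L_r(\mathbb R)$. By Hölder's inequality,
$$\int v(x)^r\,dx\le(\Theta^2M^22^j)^{r-1}\iint D_j(x,y)^2f_Y(y)^r\,dy\,dx\lesssim(M^22^j)^r.$$
For fixed $x$, apply Lemma 4.2 to $\xi_i=n^{-1}\bigl(D_j(x,Y_i)-ED_j(x,Y_i)\bigr)$, with $b=2\Theta M2^j/n$ and $\sigma^2\le v(x)/n$. Integrating over $x$ and using $M\ge1$, one obtains
$$E\|Z_n\|_p^p\lesssim\frac1{n^{p/2}}\int v^{p/2}+\Bigl(\frac{M2^j}n\Bigr)^{p-2}\frac1n\int v\lesssim\Bigl(\frac{M^22^j}n\Bigr)^{p/2}+\Bigl(\frac{M^22^j}n\Bigr)^{p-1}.$$
This tends to $0$, because $M^22^j\lesssim2^{j(1+2\beta)}=o(n)$. □

**Theorem 4.2** *Let $\varphi$ be the Meyer scaling function, assume (7), and let $f_X\in L_2(\mathbb R)$ be supported in $[-B,B]$. If $1\le p<2$, $j\to\infty$ and $2^{j(1+2\beta)}=o(n)$, then*
$$\lim_{n\to\infty}E\|f_X-\hat f_{X,n}I_{[-B,B]}\|_p=0.$$

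*Proof* By Hölder's inequality, $\|f_X-\hat f_{X,n}I_{[-B,B]}\|_p\le(2B)^{1/p-1/2}\|f_X-\hat f_{X,n}\|_2$. Apply Theorem 4.1 with exponent $2$. □

**Remark** Theorems 4.1 and 4.2 of [4] take $2^j\sim n^{(1-\epsilon)/(1+2\beta)}$ and $2^j\sim n^{(1-\epsilon)/(2+2\beta)}$, respectively, where $0<\epsilon<1$ so that $j\to\infty$. Both choices are covered above.

**Remark** Without noise, the proof of Theorem 4.1 applies to any scaling function satisfying Condition S, with $Y_i=X_i$, $\psi=\varphi$ and $M=1+\Theta$. For $1\le p<2$ one can use $|Z_n|^p\le|Z_n|+Z_n^2$ with (4) and (6). So for i.i.d. samples with density $f\in L_p(\mathbb R)$, $1\le p<\infty$, one has $E\|f-\hat f_n\|_p^p\to0$ whenever $j\to\infty$ and $2^j=o(n)$. For $p>2$ this extension uses Lemma 4.2, which plays no part in Section 3.

## References

1. Donoho, DL, Johnstone, IM, Kerkyacharian, G, Picard, D: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508-539 (1996)
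2. Härdle, W, Kerkyacharian, G, Picard, D, Tsybakov, A: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
3. Chacón, JE, Rodríguez-Casal, A: On the $L_1$-consistency of wavelet density estimates. Can. J. Stat. **33**, 489-496 (2005)
4. Geng, Z, Wang, J: The mean consistency of wavelet density estimators. J. Inequal. Appl. **2015**, 111 (2015)
5. Liu, YM, Xu, JL: On the $L^p$-consistency of wavelet estimators. Acta Math. Sin. Engl. Ser. **32**, 765-782 (2016)
6. Prakasa Rao, BLS: Wavelet estimation for derivative of a density in the presence of additive noise. Braz. J. Probab. Stat. **32**, 834-850 (2018)
7. Dedecker, J, Merlevède, F: Density estimation for $\beta$-dependent sequences. arXiv:1605.05055 (2016)
8. Schwartz, SC: Estimation of probability density by an orthogonal series. Ann. Math. Stat. **38**, 1261-1265 (1967)
9. Newey, WK: Convergence rates and asymptotic normality for series estimators. J. Econom. **79**, 147-168 (1997)
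10. Devroye, L, Györfi, L: Nonparametric Density Estimation: The $L_1$ View. Wiley, New York (1985)
11. Daubechies, I: Ten Lectures on Wavelets. SIAM, Philadelphia (1992)
12. Giné, E, Nickl, R: Uniform limit theorems for wavelet density estimators. Ann. Probab. **37**, 1605-1646 (2009)
13. Fan, J, Koo, J: Wavelet deconvolution. IEEE Trans. Inf. Theory **48**, 734-747 (2002)
14. Rosenthal, HP: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Isr. J. Math. **8**, 273-303 (1970)
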